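\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\uP}{\overline P}
\newcommand{\lP}{\underline P}
\newcommand{\upi}{\overline\pi}
\newcommand{\lpi}{\underline\pi}
\newcommand{\br}{\bar\rho}
\newcommand{\cR}{\mathcal R}

\title{Breakdown of iterated bootstrap calibration of percentile\\ confidence intervals for constrained parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap calibration is the standard remedy for a percentile interval with the wrong coverage, and in regular models each repetition raises the order of accuracy. We show that near a linear inequality constraint, repetition amplifies the error at a doubly exponential rate. For a nonnegative normal mean, the percentile interval of level $1-\alpha$ is always valid. After $j\ge3$ calibrations, its worst-case non-coverage lies between $\min(1/2,6^{2^{j-3}}\alpha)$ and $12^{2^{j-3}}\alpha$. The minimal coverage thus falls to one half or less after $\log_2\log(1/\alpha)+O(1)$ steps and never recovers. The same bounds hold asymptotically in natural exponential families that satisfy a tie condition. For all natural exponential families, with one sample or two ordered samples, the local non-coverage as $\alpha\to0$ is given by a single rational recursion. In that limit, when two ordered means are equal, the double bootstrap doubles the error it is meant to remove.
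\end{abstract}

\section{Introduction}

When a mean obeys an inequality constraint, its bootstrap percentile interval does not have nominal coverage near the boundary. \citet{WML} computed the local limits of this coverage in natural exponential families. They found that the interval for a single bounded mean is conservative, while the interval for one of two ordered means can err in either direction. The usual response to such an error is \emph{calibration}: estimate the coverage by a further layer of resampling, and adjust the nominal level to compensate. One calibration gives the double bootstrap, and the step can be repeated. This paper asks what calibration does to the intervals of \citet{WML}.

Table~\ref{tab1} gives the answer for a nonnegative normal mean. The uncalibrated interval is valid. Three calibrations turn a $90\%$ interval into one whose minimal coverage is at most $50\%$, and no further calibration repairs it.

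\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
Nominal level & $j=0$ & $j=1$ & $j=2$ & $j=3$ & $j=4$ & every $j\ge5$\\ \hline
0.90 & 0.90 & 0.85 & 0.75 & $\le0.50$ & $\le0.50$ & $\le0.50$\\
0.95 & 0.95 & 0.925 & 0.875 & $\le0.70$ & $\le0.50$ & $\le0.50$\\
0.99 & 0.99 & 0.985 & 0.975 & $\le0.94$ & $\le0.64$ & $\le0.50$
\end{tabular}
\caption{Infimum of the coverage probability for a nonnegative normal mean after $j$ calibrations. The entries follow from Theorems~\ref{thm1} and~\ref{thm2} and hold at every sample size.}
\label{tab1}
\end{table}

Calibration and its iterates go back to \citet{Hall86}, \citet{Beran}, \citet{Loh} and \citet{HM}. In smooth models each step reduces the order of the coverage error; see \citet{Martin} and \citet{Hall92}. At a boundary the bootstrap is inconsistent \citep{Andrews}, so that theory does not apply. For the limit theory of estimators on and near a boundary, see \citet{LBS} and the references there.

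Inconsistency alone does not decide whether calibration helps. \citet{CGNZ} show that the same operation restores validity for a class of inconsistent bootstraps, and \citet{CMS} report good simulated coverage for the double bootstrap in a nonregular problem. \citet{CLY} iterate the $m$ out of $n$ bootstrap in other nonregular models. The work closest to ours concerns deep iteration. \citet{Davidson} studies the sequence of iterated bootstrap $p$-values in a finite discrete model, and \citet{JH} show that iterated bootstrap bias correction, a linear operation, can diverge. Calibration is nonlinear, and we know of no earlier analysis of its iterates at a boundary.

We address three questions. (i) Does calibration preserve the validity of a conservative interval? (ii) How does the coverage error change with the number of calibrations? (iii) Does calibration remove the under-coverage for two ordered means? The answers to (i) and (iii) are negative, and for (ii) we find doubly exponential growth. The cause is a mismatch of locations. An error in the coverage at $\theta$ is corrected by changing the interval reported when the estimate equals $\theta$. But the coverage at $\theta$ is decided by estimates one half-width away, and near a boundary these receive a correction of the opposite sign.

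Section~\ref{sec2} treats one sample at a fixed confidence level. Section~\ref{sec3} treats two samples and gives exact constants at high confidence levels, which also apply to one sample. The corresponding proofs are in Sections~\ref{sec4} and~\ref{sec5}.

\section{One-sample natural exponential family}\label{sec2}

\subsection{Problem setup}

Let $X_1,\dots,X_n$ be independent with density or mass function
\begin{equation}\label{nef}
f(x;\theta)=f_0(x)\exp\{\psi x-b(\psi)\},\qquad \theta=b'(\psi),\quad b''>0.
\end{equation}
The mean satisfies $\theta\ge d$, where $d$ corresponds to an interior point of the natural parameter space. Write $\sigma_0^2$ for the variance at $\theta=d$. The maximum likelihood estimator is $\hat\theta=\max(\bar X,d)$. Resampling is parametric, and bootstrap probabilities are computed without Monte Carlo error. If an estimate falls outside the range of the model, any convention for resampling may be used.

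Let $\hat\theta^*$ be the estimator computed from a sample drawn at $\hat\theta$. The two-sided percentile $p$-value of a candidate value $c\ge d$ is
\begin{equation}\label{p0}
p_{n,0}(\hat\theta,c)=\min\{1,\ 2\pr_{\hat\theta}(\hat\theta^*\le c),\ 2\pr_{\hat\theta}(\hat\theta^*\ge c)\}.
\end{equation}
For $j\ge0$, define recursively
\begin{equation}\label{iter}
\pi_{n,j}(\theta,\alpha)=\pr_\theta\{p_{n,j}(\hat\theta,\theta)\le\alpha\},\qquad
p_{n,j+1}(\hat\theta,c)=\pi_{n,j}\{\hat\theta,p_{n,j}(\hat\theta,c)\}.
\end{equation}
The \emph{$j$ times calibrated interval} is $I_{n,j}(\alpha)=\{c:p_{n,j}(\hat\theta,c)>\alpha\}$, and $\pi_{n,j}(\theta,\alpha)$ is its non-coverage probability.

Up to the convention for quantiles, $I_{n,0}(\alpha)$ is the equal-tailed percentile interval. The recursion \eqref{iter} is the prepivoting of \citet{Beran}. It reports $I_{n,j}(\beta)$ with $\beta$ chosen so that the estimated non-coverage $\pi_{n,j}(\hat\theta,\beta)$ is $\alpha$, and it takes the wider interval when equality cannot be attained. Every $I_{n,j}(\alpha)$ is thus a percentile interval with a data-dependent nominal level.

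\subsection{An asymptotic framework}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $S=1-\Phi$ and $z_\alpha=S^{-1}(\alpha)$, and let $\med$ denote the median of three numbers.

\begin{example}[Nonnegative normal mean]\label{ex1}
Take unit variance and $d=0$, and put $u=n^{1/2}\hat\theta$. On this scale the percentile interval is $u\pm z_{\alpha/2}$, truncated at zero. Its non-coverage is $\alpha/2$ when $n^{1/2}\theta<z_{\alpha/2}$ and $\alpha$ when $n^{1/2}\theta>z_{\alpha/2}$. For $\alpha<1/2$, one calibration therefore changes the half-width to $\med(z_\alpha,u,z_{\alpha/2})$. The shortened intervals miss values of $n^{1/2}\theta$ between $z_\alpha$ and $2z_\alpha$ too often. The next calibration responds by lengthening the intervals for estimates in that range. This increases the over-coverage at the boundary, so the intervals there are shortened again.
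\end{example}

All of this occurs within $O(n^{-1/2})$ of the boundary. We therefore use the local framework of \citet{WML}, with the local parameter measured in standard errors. For $\tau\ge0$, let $\lpi_j(\tau,\alpha)$ and $\upi_j(\tau,\alpha)$ be the lower and upper limits, as $n\to\infty$, of
\[
\pi_{n,j}(d+\sigma_0\tau n^{-1/2},\alpha).
\]
We write $\pi_j$ when they agree. In the normal model this quantity does not depend on $n$, so our results hold there at every sample size.

\subsection{General results}

The $p$-value of $d$ at the estimate $\theta$ and the $p$-value of $\theta$ at the estimate $d$ have the same local limit. Because $\hat\theta$ has an atom at $d$, it matters how this tie is broken.

\medskip\noindent\textbf{Condition T.} \emph{If $n^{1/2}(\theta_n-d)$ has a finite positive limit, then
$\pr_d(\bar X\ge\theta_n)\le\pr_{\theta_n}(\bar X\le d)$ for all large $n$.}

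\begin{lemma}\label{lemT}
Condition T holds for the normal family, for every nonlattice family with positive skewness at $d$, and for the Poisson family when $d$ is a positive integer.
\end{lemma}

The first two calibrations can be worked out explicitly.

\begin{theorem}\label{thm1}
(a) Let $0<\alpha<1/2$. Then $\upi_1(\tau,\alpha)\le3\alpha/2$ for all $\tau\ge0$, and
\[
\pi_1(\tau,\alpha)=\begin{cases}\alpha/2,&0<\tau<z_\alpha,\\
\alpha/2+\med\{\alpha/2,S(\tau/2),\alpha\},&\tau>z_\alpha.\end{cases}
\]
In particular, $\pi_1(\tau,\alpha)=3\alpha/2$ for $z_\alpha<\tau\le2z_\alpha$.

(b) Assume Condition T and let $0<\alpha\le0.1$. Then $\upi_2(\tau,\alpha)\le5\alpha/2$ for all $\tau\ge0$, and $\pi_2(\tau,\alpha)=5\alpha/2$ on the nonempty interval $z_{\alpha/2}\le\tau<2z_{2\alpha}$.
\end{theorem}

Our main result covers all further calibrations and all confidence levels.

\begin{theorem}\label{thm2}
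Let $j\ge3$ and $0<\alpha<1$.

(a) For all $\tau\ge0$, $\ \upi_j(\tau,\alpha)\le12^{2^{j-3}}\alpha$.

(b) Under Condition T, for every $\tau>0$,
\begin{equation}\label{collapse}
\limsup_{n\to\infty}p_{n,j}(d,\,d+\sigma_0\tau n^{-1/2})\le 6^{-2^{j-3}}S(\tau),
\end{equation}
and $\lpi_j(\tau,\alpha)\ge S(\tau)$ whenever $S(\tau)<6^{2^{j-3}}\alpha$. Consequently
\[
\min\bigl(1/2,\ 6^{2^{j-3}}\alpha\bigr)\le\sup_{\tau\ge0}\lpi_j(\tau,\alpha)\le\sup_{\tau\ge0}\upi_j(\tau,\alpha)\le12^{2^{j-3}}\alpha .
\]
\end{theorem}

Let $j^*$ be the least $j\ge3$ with $6^{2^{j-3}}\alpha\ge1/2$, so that $j^*=\log_2\log(1/\alpha)+O(1)$ as $\alpha\to0$. Assume Condition T. For every $j\ge j^*$, \eqref{collapse} shows that the interval reported when $\hat\theta=d$ has length $o(n^{-1/2})$. In the normal model it is the single point $d$. The asymptotic coverage is then at most $\Phi(\tau)$ for every $\tau>0$. So the coverage fails to converge to $1-\alpha$ as $j\to\infty$ on the whole range $0<\tau<z_\alpha$. For $\alpha\le0.1$, since $12<6^2$, the worst-case non-coverage first reaches $1/2$ at step $j^*-1$ or step $j^*$.

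Condition T is used only through the inequality $p_{n,0}(d,\theta_n)\le p_{n,0}(\theta_n,d)$. Suppose instead that one prepivots the root $|\hat\theta-c|$, that is, starts \eqref{iter} from $2S(n^{1/2}|\hat\theta-c|/\sigma_0)$. The inequality is then an equality, and both theorems hold in every family \eqref{nef}.

\subsection{Illustrative examples}

\begin{example}[Collapse in three steps]
In Example~\ref{ex1}, suppose that $\hat\theta=0$. Formulas \eqref{H1} and \eqref{P2} below give $\pi_1(0,\beta)=\beta/2$ for $\beta<1/2$ and $\pi_2(0,\beta)=\beta/3$ for $\beta\le1/4$. The successive $p$-values of $c=tn^{-1/2}>0$ are therefore
\[
2S(t),\qquad S(t),\qquad S(t)/2,\qquad S(t)/6 .
\]
The last is below $1/12$ for every $t>0$. The three times calibrated $90\%$ interval thus excludes every positive mean whenever $\bar X\le0$. For a small positive mean, this happens about half the time.
\end{example}

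\begin{example}[Poisson signal with known background]
\citet{WML} consider a Poisson mean constrained to be at least $2$, motivated by the signal-plus-background problem of \citet{FC}. Condition T holds by Lemma~\ref{lemT}, so Table~\ref{tab1} also gives the infimum of the local asymptotic coverage in this model. For a five-sigma interval, $\alpha=2S(5)\approx5.7\times10^{-7}$ and $6^8\alpha\approx0.96$. Six calibrations bring even its minimal coverage down to $1/2$ or less.
\end{example}

\section{Two-sample natural exponential family}\label{sec3}

\subsection{Problem setup}

Now take independent samples of sizes $\omega n$ and $(1-\omega)n$ from \eqref{nef}, with means $\theta_1\le\theta_2$ and fixed $\omega\in(0,1)$. Put $\eta=\omega\theta_1+(1-\omega)\theta_2$ and $\Delta=\theta_2-\theta_1$. The constrained maximum likelihood estimator of $\theta=(\theta_1,\theta_2)$ is determined by
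\begin{equation}\label{mle2}
\hat\eta=\omega\bar X_1+(1-\omega)\bar X_2,\qquad \hat\Delta=(\bar X_2-\bar X_1)^+;
\end{equation}
see \citet[Lemma 3.1]{WML}. The target $\chi(\theta)$ is $\theta_1$, $\theta_2$ or $\Delta$. We define the calibrated intervals as before, replacing $\hat\theta^*$ by $\chi(\hat\theta^*)$ in \eqref{p0} and $p_{n,j}(\hat\theta,\theta)$ by $p_{n,j}\{\hat\theta,\chi(\theta)\}$ in \eqref{iter}. The candidate $c$ ranges over the possible values of the target.

Fix an interior mean $\eta_0$ with variance $\sigma_0^2$. Define $\lpi_j(\tau,\alpha)$ and $\upi_j(\tau,\alpha)$ along
\[
\eta=\eta_0,\qquad \Delta=\sigma_0\tau\{n\omega(1-\omega)\}^{-1/2},
\]
and put
\[
\rho=(1-\omega)^{1/2}\ \text{ for }\theta_1,\qquad \rho=\omega^{1/2}\ \text{ for }\theta_2,\qquad \rho=1\ \text{ for }\Delta .
\]
We also set $\rho=1$ in the one-sample problem. For normal data the problem for $\Delta$ is identical to the one-sample problem, so Section~\ref{sec2} applies to it.

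\subsection{General results}

Define numbers $a_j(k)$ and $e_j(k)$, for integers $j,k\ge0$, by $a_0(k)=1$, $a_j(-1)=0$ and
\begin{equation}\label{rec}
e_j(k)=\frac{a_j(k-1)+a_j(k+1)}2,\qquad a_{j+1}(k)=\frac{a_j(k)}{e_j(k)} .
\end{equation}
To interpret them, cut the half-line of local parameters into cells of length $\rho z_{\alpha/2}$, numbered $k=0,1,\dots$ from the boundary. For small $\alpha$, an estimate in cell $k$ leads to the percentile interval with nominal error about $a_j(k)\alpha$. A true value in cell $k$ is missed by estimates in cells $k-1$ and $k+1$. The constraint enters only through the absence of cell $-1$.

\begin{theorem}\label{thm3}
Consider any family \eqref{nef} and fix $j\ge0$. As $\alpha\to0$, the following hold for both $\pi=\lpi_j$ and $\pi=\upi_j$.

(a) Let the target be $\theta_1$, $\theta_2$, $\Delta$ or the one-sample mean. If $\tau/(\rho z_{\alpha/2})\to x\in(k,k+1)$ for an integer $k\ge0$, then
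\[
\pi(\tau,\alpha)\sim e_j(k)\,\alpha .
\]

(b) Let the target be $\theta_1$ or $\theta_2$, and put $\vartheta=\arcsin\rho$ and $\kappa=(1-\vartheta\cot\vartheta)/2>0$. Then
\[
\pi(0,\alpha)\sim a_j(0)\,\kappa\,\alpha\log(1/\alpha).
\]
\end{theorem}

Condition T is not needed here, and the numbers in \eqref{rec} do not depend on the family, the allocation or the target. Table~\ref{tab2} lists the first few.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|cccc}
$j$&$a_j(0)$&$e_j(0)$&$e_j(1)$&$e_j(2)$&$e_j(3)$\\ \hline
0&1&1/2&1&1&1\\
1&2&1/2&3/2&1&1\\
2&4&1/3&5/2&5/6&1\\
3&12&2/15&33/5&19/30&11/10\\
4&90&0.0202&45.9&0.475&1.45\\
5&4455&0.00044&2229&0.314&2.52
\end{tabular}
\caption{The constants in Theorem~\ref{thm3}. In the last two rows the values of $e_j(k)$ are rounded.}
\label{tab2}
\end{table}

When $\theta_1=\theta_2$, part (b) with $j=0$ quantifies the under-coverage observed by \citet{WML}. Successive calibrations multiply its leading term by $2,4,12,90,4455,\dots$. The next lemma shows that the disturbance eventually reaches every cell. Odd cells under-cover and even cells over-cover, both at a doubly exponential rate.

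\begin{lemma}\label{lemgrowth}
For each $k\ge0$ there is $\gamma_k>0$ such that, for all large $j$, both $(-1)^k\log a_j(k)$ and $(-1)^{k+1}\log e_j(k)$ lie between $\gamma_k2^j$ and $2^j\log2$.
\end{lemma}

In Theorem~\ref{thm3}, $j$ is fixed and $\alpha\to0$ after $n\to\infty$. We do not claim an analogue of the fixed-level collapse in Theorem~\ref{thm2}(b) for $\theta_1$ or $\theta_2$.

\subsection{An illustrative example}

The effect in Theorem~\ref{thm3}(b) can already be seen at ordinary confidence levels.

\begin{example}[A small group and a large group with equal means]\label{ex4}
Let the target be $\theta_1$ and let $0<\alpha<1/2$. We prove in Section~\ref{secex} that
\begin{equation}\label{unbal}
\lim_{\omega\to0}\lpi_0(0,\alpha)=\lim_{\omega\to0}\upi_0(0,\alpha)=\alpha+\frac\alpha2\log\frac1\alpha,\qquad
\liminf_{\omega\to0}\lpi_1(0,\alpha)\ge\alpha+\alpha\log\frac1{2\alpha}.
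\end{equation}
At the nominal level $90\%$, the percentile interval covers with limiting probability $0.785$, and the double bootstrap interval with probability less than $0.74$. At $95\%$ the figures are $0.875$ and less than $0.835$.
\end{example}

\section{Proofs of the results in Section~\ref{sec2}}\label{sec4}

\subsection{Proof of Lemma~\ref{lemT}}

In the normal family the two probabilities are equal. In the other cases write $u=u_n=n^{1/2}(\theta_n-d)/\sigma_0$.

Consider a nonlattice family with skewness $\gamma>0$ at $d$. Put $\epsilon=\gamma/(6n^{1/2})$ and $T=n^{1/2}(\bar X-d)/\sigma_0$. The Edgeworth expansion \citep[Section XVI.4, Theorem 1]{Feller} states that, uniformly in $w$,
\[
\pr_d(T\le w)=\Phi(w)-\epsilon(w^2-1)\phi(w)+o(n^{-1/2}).
\]
Hence $\pr_d(\bar X\ge\theta_n)=S(u)+\epsilon(u^2-1)\phi(u)+o(n^{-1/2})$. The likelihood ratio of $\theta_n$ to $d$ is $\exp\{hT-h^2/2-\epsilon h^3+O(n^{-1})\}$, where $u=h+3\epsilon h^2+O(n^{-1})$ and the remainders are nonrandom. The function $e^{hw}I(w\le0)$ has total variation $2$, so we may integrate it against the expansion:
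\begin{align*}
\pr_{\theta_n}(\bar X\le d)&=\int_{-\infty}^0\phi(w-h)\{1+\epsilon(w^3-3w-h^3)\}\,dw+o(n^{-1/2})\\
&=S(h)-\epsilon(h^2-1)\phi(h)+o(n^{-1/2})\\
&=S(u)+\epsilon(2u^2+1)\phi(u)+o(n^{-1/2}).
\end{align*}
The difference is $\epsilon(u^2+2)\phi(u)+o(n^{-1/2})$, which is eventually positive.

For a Poisson variable $N_\lambda$ with mean $\lambda\to\infty$, \citet{Cheng} gives, uniformly in the integer $k\ge0$,
\[
\pr(N_\lambda\le k)=\Phi(w)-\frac{(w^2-1)\phi(w)}{6\lambda^{1/2}}+O(\lambda^{-1}),\qquad w=\frac{k+1/2-\lambda}{\lambda^{1/2}} .
\]
With the integer $m=nd$ and $\lambda=m+um^{1/2}$, this yields
\begin{align*}
\pr(N_m\ge\lambda)&\le S(u)+m^{-1/2}\phi(u)\{1/2+(u^2-1)/6\}+O(m^{-1}),\\
\pr(N_\lambda\le m)&=S(u)+m^{-1/2}\phi(u)\{1/2+u^2/2-(u^2-1)/6\}+O(m^{-1}).
\end{align*}
The second term in braces exceeds the first by $(u^2+2)/6$. \qed

\subsection{Passage to the limit}\label{seclim}

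The limiting $p$-values have discontinuities, so we work with upper and lower envelopes. This is the device of half-relaxed limits from the theory of viscosity solutions; see \citet{BS}. We treat the one- and two-sample problems together.

Put $\br=(1-\rho^2)^{1/2}$. In the two-sample problem, give a parameter value or an estimate the local coordinates
\[
u=\{n\omega(1-\omega)\}^{1/2}\Delta/\sigma_0\ge0,\qquad v=\pm n^{1/2}(\eta-\eta_0)/\sigma_0,
\]
with the minus sign when the target is $\theta_1$. In the one-sample problem put $u=n^{1/2}(\theta-d)/\sigma_0$ and omit $v$. After an affine change of scale, which leaves \eqref{p0} unchanged, the target is $\rho u+\br v$ in every case. We measure $c$ on this scale.

Call a sequence $(u_n,v_n,c_n)\to(u,v,c)$ \emph{admissible} if $u=0$ implies $u_n=0$ for large $n$, and, when $\rho=1$, $c=0$ implies $c_n=0$ for large $n$. Define
\[
\uP_j(u,y)=\sup\limsup_{n\to\infty}p_{n,j}\{(u_n,v_n),c_n\},\qquad
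\lP_j(u,y)=\inf\liminf_{n\to\infty}p_{n,j}\{(u_n,v_n),c_n\}.
\]
The extrema are over all admissible sequences whose limit has first coordinate $u$ and satisfies $\rho u+\br v-c=y$. Thus $y$ is the estimate minus the candidate value, and $y\le u$ if $\rho=1$. We write $P_j$ where the two envelopes agree. The envelopes are Borel functions: as functions of $(u,v,c)$ they are semicontinuous once the boundary value $0$ is made an isolated point, and the extremum over $v$ can be taken through a sequence of compact sets.

For independent standard normal $Z_1,Z_2$ and $\tau\ge0$, put
\begin{gather*}
U=(\tau+Z_1)^+,\qquad Y=\rho(U-\tau)+\br Z_2,\\
H_j^-(\tau,\beta)=\pr\{\uP_j(U,Y)<\beta\},\qquad H_j^+(\tau,\beta)=\pr\{\lP_j(U,Y)\le\beta\}.
\end{gather*}

\begin{lemma}\label{lemlim}
(a) $P_0=2\min(G,1-G)$, where $G(u,y)=S(y)$ if $\rho=1$, and
\[
G(u,y)=\pr\{\rho\max(Z_1,-u)+\br Z_2\le-y\}\qquad\text{if }\rho<1 .
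\]
(b) For all $j\ge0$,
\begin{gather}
H_j^-(\tau,\alpha)\le\lpi_j(\tau,\alpha)\le\upi_j(\tau,\alpha)\le H_j^+(\tau,\alpha),\label{sand}\\
H_j^-\{u,\lP_j(u,y)\}\le\lP_{j+1}(u,y)\le\uP_{j+1}(u,y)\le H_j^+\{u,\uP_j(u,y)\}.\label{step}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that the true local parameter $(\tau_n,v_n)$ tends to $(\tau,v)$. Variances are continuous and third absolute moments are locally bounded in the family \eqref{nef}. By Lyapunov's theorem, the local coordinates of the sample means converge in distribution to $(\tau+Z_1,v+Z_2)$. The constrained estimator replaces the first coordinate by its positive part.

For $\rho<1$ the estimated target has a continuous limit law, which gives (a). For $\rho=1$ the two probabilities in \eqref{p0} tend to $S(y)$ and $S(-y)$ if $c>0$. If $c=0$, they tend to $S(y)\le1/2$ and $1$. In both cases $P_0=2S(|y|)$.

For (b), assume also that $\tau_n=0$ for large $n$ if $\tau=0$. By Skorokhod's representation we may take the convergence above to be almost sure. Since $\tau+Z_1\ne0$ almost surely, the estimate and the true target value form an admissible sequence. All limit points of the $p$-value of the true target therefore lie in $[\lP_j(U,Y),\uP_j(U,Y)]$. Fatou's lemma shows that, for any sequence $\beta_n$, all limit points of $\pi_{n,j}\{(\tau_n,v_n),\beta_n\}$ lie between $H_j^-(\tau,\liminf\beta_n)$ and $H_j^+(\tau,\limsup\beta_n)$. Taking $\beta_n=\alpha$ gives \eqref{sand}. Taking $\tau_n=u_n$ and $\beta_n=p_{n,j}\{(u_n,v_n),c_n\}$ gives \eqref{step}.
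\end{proof}

The rest of this section concerns one sample. We write $Z=Z_1$, so that
\begin{equation}\label{UY}
(U,Y)=\begin{cases}(\tau+Z,\,Z),&Z>0,\\ (\tau-t,\,-t)\ \text{ with } t=\min(-Z,\tau),&Z\le0.\end{cases}
\end{equation}
From \eqref{iter}, $p_{n,j}(d,d)\ge\pr_d(\hat\theta=d)\to1/2$ for $j\ge1$. Hence
\begin{equation}\label{atom}
\lP_j(0,0)\ge1/2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}

We have $H_0^-\{u,2S(t)\}=\pr(|Y|>t)$ and $H_0^+\{u,2S(t)\}=\pr(|Y|\ge t)$, where $Y=\max(Z,-u)$. By \eqref{step},
\[
P_1(u,y)=2S(|y|)\ \text{ if }|y|<u,\qquad P_1(u,y)=S(|y|)\ \text{ if }|y|>u,
\]
and both envelopes lie between these values if $|y|=u$.

Under Condition T, moreover, $P_1(u,u)=2S(u)$ for $u>0$. Indeed, let $\theta_n$ be an estimate with local limit $u$. The event $p_{n,0}(\hat\theta^*,\theta_n)\le p_{n,0}(\theta_n,d)$ contains $\{\hat\theta^*=d\}$ for large $n$. This contributes $S(u)$ in the limit, in addition to the contribution $S(u)$ from $Z>u$.

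Let $\tau>0$ and $0<\beta\le1$. In \eqref{UY}, the case $Z>0$ contributes $\beta/2$ to $H_1^\pm(\tau,\beta)$. In the other case $P_1$ is $2S(t)$ for $t<\tau/2$ and $S(t)$ for $\tau/2<t\le\tau$. Therefore
\begin{equation}\label{H1}
H_1^\pm(\tau,\beta)=\begin{cases}\beta/2,&\beta<S(\tau),\\ \beta/2+\med\{\beta/2,S(\tau/2),\beta\},&\beta>S(\tau),\end{cases}
\end{equation}
and both lie in $[\beta/2,3\beta/2]$ when $\beta=S(\tau)$. At $\tau=0$ we still have $H_1^-\ge\beta/2$, and \eqref{atom} gives $H_1^+\le\beta$ for $\beta<1/2$. Under Condition T the first line of \eqref{H1} also holds at $\tau=0$. Part (a) now follows from \eqref{sand}.

Applying \eqref{step} again gives, without Condition T,
\begin{equation}\label{glob2}
S(|y|)/2\le\lP_2(u,y)\le\uP_2(u,y)\le3S(|y|),
\end{equation}
the upper bound being trivial at $(0,0)$. Under Condition T it gives
\begin{equation}\label{P2}
\begin{aligned}
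P_2(u,-t)&=S(t)/2&&(t>u\ge0),\\
P_2(w,s)&=S(s)+\med\{S(s),S(w/2),2S(s)\}&&(0<s\le w).
\end{aligned}
\end{equation}

For part (b), \eqref{glob2} shows that $Z\le0$ contributes at most $2\alpha$ to $H_2^+(\tau,\alpha)$. Since $P_2(w,s)\ge2S(s)$, the case $Z>0$ contributes at most $\alpha/2$. Now let $z_{\alpha/2}\le\tau<2z_{2\alpha}$. If $Z<-z_{2\alpha}$, then $t>z_{2\alpha}>\tau/2$ in \eqref{UY}, so $P_2=S(t)/2<\alpha$. If $Z>z_{\alpha/2}$, then $S(Z)$ and $S\{(\tau+Z)/2\}$ are both below $\alpha/2$, so again $P_2<\alpha$. Thus $H_2^-(\tau,\alpha)\ge5\alpha/2$. Finally, the stated interval is nonempty when $S(z/2)/S(z)>4$ at $z=z_{\alpha/2}$. This ratio increases for $z>0$ and exceeds $4.1$ at $z=z_{0.05}$. \qed

\subsection{Proof of Theorem~\ref{thm2}}

We begin with global bounds. Suppose that
\begin{equation}\label{glob}
\ell_jS(|y|)\le\lP_j(u,y)\le\uP_j(u,y)\le L_jS(|y|)\qquad\text{for all }(u,y).
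\end{equation}
Since $|Y|\le|Z|$, with $Y=Z$ when $Z>0$,
\[
H_j^+(\tau,\beta)\le2\beta/\ell_j,\qquad H_j^-(\tau,\beta)\ge\min(1/2,\beta/L_j).
\]
By \eqref{step}, \eqref{glob} then holds at $j+1$ with $\ell_{j+1}=\ell_j/L_j$ and $L_{j+1}=2L_j/\ell_j$. Starting from $(\ell_2,L_2)=(1/2,3)$ in \eqref{glob2}, we obtain $L_j=2/\ell_j=12^{2^{j-3}}$ for $j\ge3$. The bound on $H_j^+$ proves part (a).

For part (b), define
\[
A_2=2,\quad B_2=3,\qquad A_{j+1}=B_{j+1}=A_jB_j,\qquad D_1=1,\quad D_j=1/(A_j\ell_j)\quad(j\ge2).
\]
Then $D_2=1$, and for $j\ge3$ we have $A_j=B_j=6^{2^{j-3}}$ and $D_j=2^{2^{j-3}-1}$. The $D_j$ are nondecreasing and satisfy $D_{j+1}\ge D_jD_{j-1}$. Put
\[
\cR_j=\{(u,t):u\ge0,\ D_jS(t)<S(u)\}.
\]
These sets decrease with $j$, and $\cR_1=\cR_2=\cR_3=\{t>u\ge0\}$.

The next lemma makes the feedback of Example~\ref{ex1} precise. Its first part says that intervals near the boundary are short, and its second that intervals further in are long.

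\begin{lemma}\label{lemfeed}
Under Condition T, for every $j\ge2$:

(i) $\uP_j(u,-t)\le S(t)/A_j$ if $(u,t)\in\cR_j$;

(ii) $\lP_j(w,s)\ge\min\{B_jS(s),S(t)\}$ if $0<t<s\le w$ and $(w-t,t)\in\cR_{j-1}$.
\end{lemma}

\begin{proof}
For $j=2$ both parts follow from \eqref{P2}, since $t>w/2$ in (ii). Assume both parts at $j$.

\emph{Part (ii) at $j+1$.} Let $0<t<s\le w$ and $(w-t,t)\in\cR_j$. Then $\lP_j(w,s)\ge\beta$, where $\beta=\min\{B_jS(s),S(t)\}$. Define $t_0$ by
\[
S(t_0)=\min\{A_j\beta,S(t)\}=\min\{B_{j+1}S(s),S(t)\},
\]
so that $t\le t_0<s\le w$. Take $\tau=w$ in \eqref{UY}. If $Z<-t_0$, then $(U,Y)=(w-t',-t')$ with $t'>t_0$, and $(w-t',t')\in\cR_j$. By (i), $\uP_j(U,Y)\le S(t')/A_j<\beta$. Hence $\lP_{j+1}(w,s)\ge H_j^-(w,\beta)\ge S(t_0)$.

\emph{Part (i) at $j+1$.} Let $(u,t)\in\cR_{j+1}$ and $\beta=S(t)/A_j$, so that $\uP_j(u,-t)\le\beta$. By \eqref{step}, it suffices to prove $H_j^+(u,\beta)\le\beta/B_j$. Take $\tau=u$ in \eqref{UY}. If $Z\le0$, then \eqref{glob} gives
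\[
\lP_j(U,Y)\ge\ell_jS(u)>\ell_jD_jS(t)=\beta .
\]
It therefore remains to show that
\begin{equation}\label{claim}
\lP_j(u+s,s)>\beta\qquad\text{whenever }s>0\text{ and }B_jS(s)>\beta .
\end{equation}

Let $j=2$, so that $S(s)>S(t)/6$. Since $S$ is log-concave,
\[
S\{(u+s)/2\}\ge\{S(u)S(s)\}^{1/2}>6^{-1/2}S(t).
\]
By \eqref{P2}, $P_2(u+s,s)>S(t)\min(1/2,\,1/6+6^{-1/2})=\beta$.

Let $j\ge3$. If $S(s)>D_jS(t)$, then \eqref{claim} follows from \eqref{glob}. Otherwise $D_{j-1}S(s)\le D_{j+1}S(t)<S(u)$. Define $t_1$ by
\[
S(t_1)^2=S(u)S(s)/D_{j-1},
\]
so that $u<t_1<s$. For $t_1<t'<s$, log-concavity gives
\[
S(u+s-t')S(t')\ge S(u)S(s)>D_{j-1}S(t')^2,
\]
and so $(u+s-t',t')\in\cR_{j-1}$. Apply (ii) and let $t'\downarrow t_1$ to get $\lP_j(u+s,s)\ge\min\{B_jS(s),S(t_1)\}$. Finally $S(t_1)^2>S(t)\beta/B_j=\beta^2$, because $A_j=B_j$. This proves \eqref{claim}.
\end{proof}

The sets $\cR_j$ recede to infinity as $j$ grows. To obtain a result at a fixed level, we must remove the restriction on $t$ when $u=0$. For this we use two Gaussian inequalities: for $t,v\ge0$,
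\begin{equation}\label{gauss}
S(t+v)\le S(t)e^{-tv-v^2/2},\qquad S(v)\ge e^{-v^2}/4 .
\end{equation}
The first follows by integrating $\phi(x+v)=\phi(x)e^{-xv-v^2/2}$ over $x\ge t$. The second follows from $\{1-2S(v)\}^2\le\pr(Z_1^2+Z_2^2\le2v^2)=1-e^{-v^2}$.

\begin{lemma}\label{lembdry}
Under Condition T, $\uP_j(0,-t)\le S(t)/A_j$ for all $t>0$ and $j\ge2$.
\end{lemma}

\begin{proof}
For $j=2,3$ this is Lemma~\ref{lemfeed}(i). Let $j\ge3$ and assume the result for $2,\dots,j$. We first note that
\begin{equation}\label{diag}
\lP_j(s,s)\ge S(s)\qquad(s>0).
\end{equation}
Indeed, this holds at index $2$ by \eqref{P2}. It passes from $i$ to $i+1\le j$ by \eqref{step}, because for $\tau=s$ the point $(U,Y)=(0,-s)$ has probability $S(s)$ and $\uP_i(0,-s)<S(s)$.

Put $\beta=S(t)/A_j<1/(2A_j)$. As before, it suffices to prove $H_j^+(0,\beta)\le\beta/A_j$. By \eqref{atom}, the case $Z\le0$ contributes nothing. We must therefore show that $\lP_j(s,s)>\beta$ whenever $s>0$ and $A_jS(s)>\beta$. By \eqref{diag} we may assume that $S(s)\le\beta$. Write $s=t_1+v$ with $t_1=z_\beta>0$ and $v\ge0$.

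We claim that $(v,t_1)\in\cR_{j-1}$. By log-concavity, $S(2t_1)\le2\beta^2<\beta/A_j<S(s)$, so $v<t_1$. This proves the claim for $j=3$. For $j\ge4$, \eqref{gauss} gives
\[
A_j^{-1}<S(t_1+v)/S(t_1)\le e^{-3v^2/2},\qquad\text{and hence}\qquad S(v)>A_j^{-2/3}/4 .
\]
On the other hand, $2D_{j-1}=2^{2^{j-4}}\le A_j^{1/3}$, so $D_{j-1}S(t_1)=D_{j-1}\beta<A_j^{-2/3}/4$. The claim follows.

By continuity, $(s-t',t')\in\cR_{j-1}$ for some $t'\in(0,t_1)$. Lemma~\ref{lemfeed}(ii) with $w=s$ now gives $\lP_j(s,s)\ge\min\{A_jS(s),S(t')\}>\beta$.
\end{proof}

Lemma~\ref{lembdry} contains \eqref{collapse}. For $\tau>0$ the point $(U,Y)=(0,-\tau)$ has probability $S(\tau)$. If $S(\tau)<A_j\alpha$, then $\uP_j(0,-\tau)<\alpha$, so $\lpi_j(\tau,\alpha)\ge S(\tau)$ by \eqref{sand}. Taking the supremum over such $\tau$ completes the proof of Theorem~\ref{thm2}. \qed

\section{Proofs of the results in Section~\ref{sec3}}\label{sec5}

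\subsection{Proof of Theorem~\ref{thm3}}

We use the notation of Section~\ref{seclim}. Put $Q=P_0(U,Y)$, whose law depends on $\tau$, and $z=z(\beta)=\{2\log(1/\beta)\}^{1/2}$. As $\beta\to0$, we have $z(\lambda\beta)\sim z(\beta)\sim z_{\beta/2}$ for each fixed $\lambda>0$. The first step is to locate the estimates at which the uncalibrated interval fails. Below, $\delta_x$ is the unit mass at $x$, and weak convergence includes convergence of total mass.

\begin{lemma}\label{lembase}
(a) For $0<\beta\le1$ and $\tau\ge0$, $\ \pr(Q<\beta,\,U\ge1)\ge S(1)\beta/2$. There is $C=C(\rho)$ such that $\pr(Q\le\beta)\le C\beta$ for all $\beta>0$ and $\tau\ge1$.

(b) Let $\beta\to0$ and $\tau/(\rho z)\to x\in(0,\infty)$ with $x\ne1$. The measures $\beta^{-1}\pr\{Q\le\beta,\ U/(\rho z)\in\cdot\,\}$ converge weakly to $\frac12\delta_{x+1}+\frac12I(x>1)\delta_{x-1}$.

(c) Let $\beta\to0$, $\tau=0$ and $\rho<1$. The measures $\{\beta\log(1/\beta)\}^{-1}\pr\{Q\le\beta,\ U/(\rho z)\in\cdot\,\}$ converge weakly to a measure of mass $\kappa$ carried by the open interval $(0,1)$.
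\end{lemma}

\begin{proof}
Write $q=\beta/2$, $G=G(U,Y)$ and $N=\rho Z_1+\br Z_2$, so that
\[
Y=\max(N,\ \br Z_2-\rho\tau).
\]
For $\beta<1$, the event $\{Q\le\beta\}$ is the disjoint union of $E_+=\{G\le q\}$ and $E_-=\{1-G\le q\}$. Since $G\le S(Y)\le S(N)$,
\begin{equation}\label{incl}
E_+\supset\{N\ge z_q\},\qquad E_-\subset\{Y\le-z_q\}\subset\{N\le-z_q\}.
\end{equation}
The events $\{N>z_q\}$ and $\{Z_1\ge1\}$ are increasing in $(Z_1,Z_2)$, and hence positively correlated. On their intersection $Q<\beta$ and $U\ge1$. This proves the first claim in (a).

If $\rho=1$, then $E_+=\{N\ge z_q\}$. If $\rho<1$, put
\[
X=\tau+Z_1,\qquad W=Z_2-\rho\tau/\br,\qquad M=\br X-\rho W .
\]
Then $N=\rho X+\br W$, $W=\br N-\rho M$ and $Y=\rho U+\br W$. The variable $M$ is independent of $N$, with mean $\tau/\br$ and unit variance. Let $(Z_1^*,Z_2^*)$ be an independent copy of $(Z_1,Z_2)$, let $\pr^*$ denote probability over this copy, and put $N^*=\rho Z_1^*+\br Z_2^*$ and $M^*=\br Z_1^*-\rho Z_2^*$. By symmetry,
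\begin{equation}\label{wedge}
G=\pr^*(N^*\ge Y,\ Z_2^*\ge W).
\end{equation}
The event in \eqref{wedge} contains $\{N^*\ge N,\,M^*\le M\}$ if $X\ge0$, and it contains $\{Z_1^*\ge0,\,Z_2^*\ge W\}$ if $X<0$. Thus
\begin{equation}\label{Glow}
G\ge S(N)\Phi(M)\ \text{ if }X\ge0,\qquad G\ge S(W)/2\ \text{ if }X<0 .
\end{equation}
Here $S(N)$ is uniform, and $S(W)\ge S(Z_2)$ with $S(Z_2)$ uniform and independent of $X$. It follows that
\begin{equation}\label{Eplus}
\pr(E_+)\le q\bigl[E\{1/\Phi(M)\}+2S(\tau)\bigr].
\end{equation}
For $\tau>0$ the expectation is finite, since $\phi(m-\tau/\br)/\Phi(m)=O(|m|e^{m\tau/\br})$ as $m\to-\infty$. The bracket decreases to $1$ as $\tau\to\infty$. Together with \eqref{incl}, this completes the proof of (a).

In (b) we have $\tau\to\infty$. By \eqref{incl} and \eqref{Eplus}, $E_+$ differs from $\{N\ge z_q\}$ by an event of probability $o(q)$. Conditionally on $\pm N\ge z_q$, the vector $(Z_1,Z_2)/z$ tends in probability to $\pm(\rho,\br)$. So $E_+$ contributes $\frac12\delta_{x+1}$.

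To treat $E_-$, note that $1-G(u,y)\sim\Phi(y)$ as $y\to-\infty$, uniformly in $u$. For $\rho<1$ this holds because $\Phi(y)\le1-G(u,y)\le\Phi(y)+\Phi(y/\br)$. Thus for fixed $\epsilon\in(0,1)$ and small $q$,
\[
\{Y\le-z_{(1-\epsilon)q}\}\subset E_-\subset\{Y\le-z_q\}.
\]
Conditionally on $N\le-z_q$, the ratio $(\br Z_2-\rho\tau)/z$ tends to $-\br^2-\rho^2x$. This limit is below $-1$ if $x>1$ and above $-1$ if $x<1$. Hence $\pr(E_-)=o(q)$ if $x<1$. If $x>1$, then $E_-$ differs from $\{N\le-z_q\}$ by an event of probability $o(q)$, and it contributes $\frac12\delta_{x-1}$.

For (c), \eqref{incl} and \eqref{Glow} show that $E_-$, $E_+\cap\{X<0\}$ and $E_+\cap\{X\ge0,M\ge0\}$ each have probability at most $q$. Up to a null set, there remains the sector
\[
(X,W)=R(\sin\varphi,\cos\varphi),\qquad R>0,\quad0<\varphi<\vartheta .
\]
By \eqref{wedge}, $G$ is there the Gaussian measure of the cone with vertex $(X,W)$ and edge directions $(1,0)$ and $(-\br,\rho)$. That is,
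\[
G=\frac{\rho e^{-R^2/2}}{2\pi}\int_0^\infty\!\!\int_0^\infty
\exp\Bigl\{-s_1R\sin\varphi-s_2R\sin(\vartheta-\varphi)-\frac{s_1^2-2\br s_1s_2+s_2^2}2\Bigr\}\,ds_1\,ds_2 .
\]
This expression decreases strictly in $R$ and is at most $e^{-R^2/2}$. Restricting to $s_1,s_2\le1/(1+R)$ bounds it below by a positive multiple of $e^{-R^2/2}(1+R)^{-2}$, uniformly in $\varphi$. For fixed $\varphi$ and $R\to\infty$,
\[
G\sim\frac{\rho e^{-R^2/2}}{2\pi R^2\sin\varphi\sin(\vartheta-\varphi)} .
\]
For small $q$, let $R_q(\varphi)$ solve $G=q$. Then $R_q\sim z$, and the mass of $E_+$ per unit angle is
\[
\frac{e^{-R_q^2/2}}{2\pi}\sim\beta\log(1/\beta)\,\frac{\sin\varphi\sin(\vartheta-\varphi)}{\rho}.
\]
By the two uniform bounds on $G$, the left side is $O\{\beta\log(1/\beta)\}$ uniformly in $\varphi$. Given $\varphi$ and $R\ge R_q$, the ratio $U/(\rho z)$ tends in probability to $\sin\varphi/\sin\vartheta\in(0,1)$. Dominated convergence now gives (c), since
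\[
\rho^{-1}\int_0^\vartheta\sin\varphi\sin(\vartheta-\varphi)\,d\varphi=\frac{\sin\vartheta-\vartheta\cos\vartheta}{2\sin\vartheta}=\kappa .\qedhere
\]
\end{proof}

Next we show that there are constants $0<\ell_j'\le1\le L_j'$ such that
\begin{equation}\label{apriori}
\lP_j\ge\ell_j'P_0\ \text{ everywhere},\qquad \uP_j\le L_j'P_0\ \text{ where }u\ge1 .
\end{equation}
This is trivial for $j=0$. If it holds at $j$, Lemma~\ref{lembase}(a) gives $H_j^-(\tau,\beta)\ge S(1)\beta/(2L_j')$ for $\tau\ge0$ and $\beta\le1$. It also gives $H_j^+(\tau,\beta)\le C\beta/\ell_j'$ for $\tau\ge1$. By \eqref{step}, \eqref{apriori} holds at $j+1$.

We now prove the following statement by induction on $j$.
\begin{quote}
$(\mathrm S_j)$ If $\beta=P_0(u,y)\to0$ and $u/\{\rho z(\beta)\}\to x\in(k,k+1)$, then $\lP_j(u,y)$ and $\uP_j(u,y)$ are both asymptotic to $\beta/a_j(k)$.
\end{quote}
The case $j=0$ is trivial. Assume $(\mathrm S_j)$. By a subsequence argument, it holds uniformly for $u/\{\rho z(\beta)\}$ in compact subsets of $(k,k+1)$.

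Consider either Lemma~\ref{lembase}(b), with $x$ not an integer and $r(\beta)=\beta$, or Lemma~\ref{lembase}(c), with $r(\beta)=\beta\log(1/\beta)$. Let $\nu$ be the limit measure. It is carried by at most two of the intervals $(k,k+1)$. For every fixed $\lambda>0$, the lemma applied at $\lambda\beta$ gives
\begin{equation}\label{scale}
r(\beta)^{-1}\pr\{Q\le\lambda\beta,\ U/(\rho z)\in\cdot\,\}\to\lambda\nu .
\end{equation}
Fix a small $\epsilon>0$. In the intervals that carry $\nu$, choose compact intervals $J_k\subset(k,k+1)$ with $\nu$-null endpoints, which together omit mass at most $\epsilon$. By \eqref{apriori}, the events defining $H_j^\pm(\tau,\beta)$ are contained in $\{Q\le\beta/\ell_j'\}$. By \eqref{scale}, their parts on which $Q\le\epsilon\beta$ or $U/(\rho z)\notin\bigcup_kJ_k$ have probability at most $\{O(\epsilon)+o(1)\}r(\beta)$.

Where $Q/\beta$ lies between fixed positive constants and $U/(\rho z)\in J_k$, $(\mathrm S_j)$ shows that both envelopes equal $\{1+o(1)\}Q/a_j(k)$ uniformly. Therefore, within $\{Q>\epsilon\beta,\ U/(\rho z)\in J_k\}$ and for small $\beta$, both events lie between
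\[
\{Q\le(1-\epsilon)a_j(k)\beta\}\qquad\text{and}\qquad\{Q\le(1+\epsilon)a_j(k)\beta\}.
\]
Applying \eqref{scale} and then letting $\epsilon\to0$, we obtain
\begin{equation}\label{Hlim}
H_j^\pm(\tau,\beta)/r(\beta)\to\sum_{k\ge0}a_j(k)\,\nu\{(k,k+1)\}.
\end{equation}
In the first case, with $x\in(k,k+1)$, the limit is $e_j(k)$. In the second it is $a_j(0)\kappa$.

Under the hypothesis of $(\mathrm S_{j+1})$, combine \eqref{step}, $(\mathrm S_j)$ and \eqref{Hlim}. Both envelopes at $j+1$ are then asymptotic to $e_j(k)\beta/a_j(k)=\beta/a_{j+1}(k)$. This completes the induction. Hence \eqref{Hlim} holds for every $j$, and Theorem~\ref{thm3} follows from \eqref{sand}. \qed

\subsection{Proof of Lemma~\ref{lemgrowth}}

Put $g_j(k)=a_j(k)^{(-1)^k}$ and $m_j(k)=e_j(k)^{(-1)^{k+1}}$, so that $g_{j+1}(k)=g_j(k)m_j(k)$. We have $m_j(0)=2g_j(1)$. For $k\ge1$, $m_j(k)$ is the arithmetic mean of $g_j(k-1)$ and $g_j(k+1)$ if $k$ is odd, and their harmonic mean if $k$ is even. By induction on $j$, all $g_j(k)$ and $m_j(k)$ are at least $1$.

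Since $m_j(0)\ge2$, we have $g_j(0)\to\infty$. If $g_j(k-1)\to\infty$, then $\liminf_jm_j(k)\ge2$, so $g_j(k)\to\infty$. Thus $g_j(k)\to\infty$ for every $k$.

Fix an odd $K$ and let $\underline g_j=\min_{k\le K}g_j(k)$. For $k\le K$ we have $m_j(k)\ge\underline g_j/2$; at $k=K$ this uses the fact that the mean is arithmetic. Hence $\underline g_{j+1}/2\ge(\underline g_j/2)^2$. Since $\underline g_j\to\infty$, the lower bounds follow. For the upper bounds, let $\overline g_j=\sup_kg_j(k)$. Then $m_j(k)\le2\overline g_j$ and $2\overline g_{j+1}\le(2\overline g_j)^2$, so $2\overline g_j\le2^{2^j}$. \qed

\subsection{Proof of \eqref{unbal}}\label{secex}

Here $\br=\omega^{1/2}\to0$. For any $\tau\ge0$,
\[
G(U,Y)=\pr^*\{\rho(U+Z_1^*)^++\br(Z_2+Z_2^*)\le\rho\tau\}.
\]
At $\tau=0$ this tends to $V=S(Z_1^+)S(Z_2)<1/2$, so $Q\to2V$. The variable $V$ has a continuous law, and for $0<q<1/2$,
\begin{equation}\label{V}
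\pr(V\le q,\,Z_1\le0)=q,\qquad
\pr(V\le q,\,Z_1>0)=\int_0^{1/2}\min(1,q/s)\,ds=q+q\log\frac1{2q}.
\end{equation}
Taking $q=\alpha/2$ and using \eqref{sand} proves the first claim.

At a fixed $\tau=u>0$, the same formula for $G$ gives $Q\to2S\{|\max(Z_1,-u)|\}$. Hence $H_0^+(u,\beta')\to\beta/2$ whenever $\beta'\to\beta<2S(u)$. Return to $\tau=0$. On $\{Z_1>0\}$ we have $U>0$ and $2V<2S(U)$, so \eqref{step} gives $\limsup_{\omega\to0}\uP_1(U,Y)\le V$. By Fatou's lemma,
\[
\liminf_{\omega\to0}H_1^-(0,\alpha)\ge\pr(V<\alpha,\,Z_1>0).
\]
The second claim follows from \eqref{V} and \eqref{sand}. \qed

\end{document}
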